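# A Short, Dimension-Free Proof of Ellipsoid Convergence for Randomized Manifold Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized manifold smoothing certifies a prediction on an ellipsoid built from the covariance of an input's nearest neighbors. Its main theorem, due to Niazi, Anani, Schiele and Fischer, says that this ellipsoid approaches an ideal one defined by the tangent space of the data manifold. The original proof uses a local chart, a sub-Gaussian covariance concentration theorem, the Davis–Kahan theorem and a separate analysis of the inverse. We give a short proof that needs none of these. It works in the Frobenius norm, where the sampling error follows from one convexity inequality, and the subspace and inverse bounds follow from one identity for matrix entries. We recover all the original conclusions with explicit constants. The sub-Gaussian hypothesis is not needed, and the sampling term no longer depends on the dimension.

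## 1 Introduction

A robustness certificate whose shape is learned from data should reflect the data distribution rather than one particular sample. Randomized manifold smoothing (Niazi et al., 2026) learns this shape by principal component analysis (PCA) of the $k$ nearest neighbors of an input. The validity of the certificate follows from Cohen et al. (2019) by a linear change of variables. The main theorem of Niazi et al. (their Theorem A.2, built on their Theorem A.1) concerns its shape: the learned Mahalanobis metric is close to that of the ideal tangent covariance.

These theorems are stated and proved in the operator norm. In that norm, both concentration and spectral perturbation call for dedicated matrix tools. This raises a question:

> *Can the convergence of the certified ellipsoid be proved without a theorem on random matrices or on the perturbation of eigenspaces?*

It can, by proving the stronger Frobenius-norm statement. This note contributes the following.

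- **An elementary proof.** Beyond basic probability and linear algebra, we quote only Federer's characterization of reach, which the original also relies on.
- **One perturbation lemma.** The PCA subspace, the Mahalanobis metric and the certified region are the powers $0$, $-1$ and $1/2$ of the truncated covariance. We treat them together.
- **A stronger statement.** The bounds have numerical constants and involve neither the ambient nor the intrinsic dimension explicitly.

## 2 Related Work

**Local PCA.** Finite-sample bounds for local covariances on manifolds appear in Arias-Castro et al. (2017), Aamari & Levrard (2018) and Lim et al. (2021). The last of these obtains explicit constants by matrix Hoeffding and Wasserstein estimates, with a logarithmic dependence on the ambient dimension. Controlling curvature by Federer's inequality is standard; see, for example, Mohammed & Narayanan (2017). Malik et al. (2018) study the truncated inverse of the local covariance at the population level.

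**Concentration in Hilbert spaces.** Shawe-Taylor & Cristianini (2003) bound the Frobenius error of empirical moments by bounded differences, and Zwald & Blanchard (2005) apply this to eigenspaces. The tail bound derived in Sec. 4.2 is a case of Pinelis (1994, Theorem 3.5). The test function $\cosh$ is taken from Pinelis, and the chord argument from Hoeffding (1963). The conditional independence of the inner nearest neighbors is also classical (Kaufmann & Reiss, 1992).

**Functions of matrices.** A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm (see Kittaneh, 1985; Wihler, 2009). Sec. 4.3 uses the usual entrywise proof of this fact. The closest precedent for our strategy is De Vito et al. (2014), who combine Hilbert–Schmidt concentration with Lipschitz spectral filters to estimate the support of a distribution.

**Summary.** The individual devices are known, and we claim no priority for them. Our contribution is the short route they give to the theorem of Niazi et al., whose own proof is the only one we know.

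## 3 Convergence of the Certified Ellipsoid

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $B(x,R)$ for the closed ball. The operator and Frobenius norms satisfy $\|A\|_2\le\|A\|_F$ and $\|uv^\top\|_F=|u||v|$.

**Geometry.** Let $\mathcal M\subset\mathbb R^d$ be a $C^2$ manifold of dimension $m\ge1$ with reach at least $\tau>0$. Fix $x\in\mathcal M$, let $P$ be the orthogonal projection onto $T_x\mathcal M$, and put $N=I-P$. By Federer (1959, Theorem 4.18),

$$
|N(y-x)|\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }y\in\mathcal M. \tag{1}
$$

**Sampling.** Let $X_1,\dots,X_n$ be independent with a common law $Q$ on $\mathcal M$, and let $2\le k\le n$. Let $\rho$ be the distance from $x$ to its $k$-th nearest neighbor, and let $\nu$ be $Q$ conditioned on $B(x,\rho)$.

All probabilities are conditional on $\rho$. The results hold for almost every value of $\rho$ such that the sphere of radius $\rho$ about $x$ has $Q$-mass zero. This condition excludes distance ties, and it is automatic if $Q$ has a density on $\mathcal M$ and $\rho<2\tau$. Niazi et al. leave the sampling model implicit, and their statements can fail if ties are allowed. Both facts are checked in App. A.

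**Covariances.** Let $\widehat\Sigma$ be the sample covariance of the $k$ neighbors, normalized by $1/(k-1)$. For $Y\sim\nu$, put

$$
\Sigma=\operatorname{Cov}(Y),\qquad \Sigma^\star=\operatorname{Cov}\big(P(Y-x)\big)=P\Sigma P.
$$

Let $(\widehat\lambda_i,\widehat u_i)_{i\le d}$ and $(\lambda_i^\star,u_i^\star)_{i\le d}$ be orthonormal eigensystems of $\widehat\Sigma$ and $\Sigma^\star$, with eigenvalues in decreasing order. Write $\lambda=\lambda_m^\star$. Since $\lambda_i^\star=0$ for $i>m$, this number is also the eigengap $\gamma_x$ of Niazi et al.

**Ellipsoids.** When the first $m$ eigenvalues are positive, define the truncated powers

$$
\widehat\Sigma_{[p]}=\sum_{i\le m}\widehat\lambda_i^{\,p}\,\widehat u_i\widehat u_i^\top,\qquad
\Sigma^\star_{[p]}=\sum_{i\le m}(\lambda_i^\star)^p\,u_i^\star u_i^{\star\top}.
$$

The empirical and ideal Mahalanobis metrics are $\widehat A=\widehat\Sigma_{[-1]}$ and $A^\star=\Sigma^\star_{[-1]}$. Their sublevel sets are

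$$
\widehat E(r)=\{z:(z-x)^\top\widehat A(z-x)\le r^2\},\qquad
E^\star(r)=\{z:(z-x)^\top A^\star(z-x)\le r^2\}.
$$

### 3.2 Main results

Fix $0<\delta<1$. All errors are controlled by the sum of a sampling term and a curvature term:

$$
\varepsilon=20\rho^2\sqrt{\frac{\log(2/\delta)}{k}}+\frac{\rho^3}{\tau}.
$$

**Theorem 3.1 (Local covariance and principal directions).** *With probability at least $1-\delta$,*

$$
\|\widehat\Sigma-\Sigma^\star\|_F\le\varepsilon. \tag{2}
$$

*On this event, $|\widehat\lambda_i-\lambda_i^\star|\le\varepsilon$ for every $i$. If also $\varepsilon\le\lambda/4$, the largest principal angle $\Theta$ between $\operatorname{span}(\widehat u_1,\dots,\widehat u_m)$ and $T_x\mathcal M$ satisfies $\sin\Theta\le2\varepsilon/\lambda$.*

The same event controls the metric and the ellipsoid.

**Theorem 3.2 (Metric and ellipsoid).** *Suppose $\varepsilon\le\lambda/4$. On the event (2),*

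$$
\|\widehat A-A^\star\|_F\le\frac{8\varepsilon}{3\lambda^2}. \tag{3}
$$

*Moreover, for all $R>0$, $\zeta\ge8R^2\varepsilon/(3\lambda^2)$ and $r>\sqrt\zeta$,*

$$
E^\star\big(\sqrt{r^2-\zeta}\big)\cap B(x,R)\ \subseteq\ \widehat E(r)\cap B(x,R)\ \subseteq\ E^\star\big(\sqrt{r^2+\zeta}\big)\cap B(x,R). \tag{4}
$$

### 3.3 Recovering the original statements

Theorems A.1 and A.2 of Niazi et al. assume sub-Gaussian tangent coordinates and $\rho\le c\tau$ for a small constant $c$. They assert the conclusions above in the operator norm, with $\varepsilon$ replaced by

$$
\eta=C_1\rho^2\left(\sqrt{\frac{m+\log(1/\delta)}{k}}+\frac{m+\log(1/\delta)}{k}\right)+C_2\frac{\rho^3}{\tau}.
$$

Their bound in (3) is $C_3\eta\big(\lambda^{-2}+(\lambda\gamma_x)^{-1}\big)=2C_3\eta/\lambda^2$, and their $\zeta$ is $R^2$ times this bound. The constants are unspecified.

Take $C_1=20$, $C_2=1$ and $C_3=4/3$. Since $\log2\le m$, we have $\varepsilon\le\eta$. Their hypothesis $\eta\le\lambda/4$ therefore implies ours, and each of our conclusions implies theirs.

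## 4 Detailed Proofs

We bound $\Sigma-\Sigma^\star$ and then $\widehat\Sigma-\Sigma$. The rest of the argument is deterministic.

### 4.1 Curvature bias

Let $Y\sim\nu$ have mean $\mu$. Then $\Sigma=\mathbb E[(Y-x)(Y-\mu)^\top]$ and $\mathbb E|Y-\mu|^2\le\mathbb E|Y-x|^2\le\rho^2$. Since $\Sigma-\Sigma^\star=N\Sigma+P(N\Sigma)^\top$, inequality (1) gives

$$
\|\Sigma-\Sigma^\star\|_F\le2\|N\Sigma\|_F\le2\,\mathbb E\big[\,|N(Y-x)|\,|Y-\mu|\,\big]\le\frac{\rho^3}{\tau}. \tag{5}
$$

### 4.2 Finite-sample error

Matrices with the Frobenius norm form a Euclidean space, so the following inequality applies to them.

**Lemma 4.1.** *Let $v$ be a vector in a Euclidean space, and let $D$ be a random vector with $\mathbb ED=0$ and $|D|\le b$. Then $\mathbb E\cosh|v+D|\le\cosh|v|\,\cosh b$.*

*Proof.* Put $a=|v|$ and $\theta=\langle v,D\rangle/(ab)$, with $\theta=0$ if $ab=0$. Then $|\theta|\le1$, $\mathbb E\theta=0$, and

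$$
|v+D|^2\le a^2+b^2+2ab\theta=\tfrac{1+\theta}{2}(a+b)^2+\tfrac{1-\theta}{2}(a-b)^2.
$$

The function $\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$
\mathbb E\cosh|v+D|\le\tfrac12\cosh(a+b)+\tfrac12\cosh(a-b)=\cosh a\,\cosh b.\qquad\square
$$

**One point has little influence.** The sample covariance of $y_1,\dots,y_k$ equals

$$
S(y_1,\dots,y_k)=\frac1{k(k-1)}\sum_{i<j}(y_i-y_j)(y_i-y_j)^\top.
$$

For points of $B(x,\rho)$, each summand has Frobenius norm at most $4\rho^2$. Each point occurs in $k-1$ summands. Hence moving one point within the ball changes $S$ by at most $b:=8\rho^2/k$.

**Reduction to independent points.** Almost surely, exactly $k-1$ sample points are closer to $x$ than $\rho$. Condition on their set of indices and on the positions of all the other points. This fixes $\rho$ and the $k$-th neighbor. The only constraint on the $k-1$ inner points is that each lies in the open ball of radius $\rho$. Listed by index, they are therefore independent samples $Y_1,\dots,Y_{k-1}$ from $\nu$.

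Replace the $k$-th neighbor by a fresh sample $Y_k\sim\nu$, and put $S=S(Y_1,\dots,Y_k)$. Then $\mathbb ES=\Sigma$ and $\|\widehat\Sigma-S\|_F\le b$.

**Concentration.** Let $M_j=\mathbb E[S\mid Y_1,\dots,Y_j]-\Sigma$, so that $M_0=0$ and $M_k=S-\Sigma$. Given $Y_1,\dots,Y_{j-1}$, the increment $M_j-M_{j-1}$ has mean zero. By independence, it is an average of changes in $S$ caused by moving the $j$-th point, so its norm is at most $b$. For $s>0$, applying Lemma 4.1 conditionally $k$ times gives

$$
\mathbb E\cosh\big(s\|S-\Sigma\|_F\big)\le(\cosh sb)^k\le e^{ks^2b^2/2}.
$$

Put $L=\log(2/\delta)$, $t=b\sqrt{2kL}$ and $s=t/(kb^2)$. By Markov's inequality,

$$
\Pr\big(\|S-\Sigma\|_F>t\big)\le2e^{-st+ks^2b^2/2}=\delta.
$$

Since $kL\ge2\log2>1$, with probability at least $1-\delta$ we have

$$
\|\widehat\Sigma-\Sigma\|_F\le b+t\le8(1+\sqrt2)\rho^2\sqrt{L/k}\le20\rho^2\sqrt{L/k}. \tag{6}
$$

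This probability bound persists when we average out all conditioning except that on $\rho$. Adding (5) and (6) proves (2).

### 4.3 Eigenvalues, tangent subspace and inverse metric

Assume (2). The quadratic forms of $\widehat\Sigma$ and $\Sigma^\star$ differ by at most $\varepsilon$ on unit vectors. The min–max formula for eigenvalues then gives $|\widehat\lambda_i-\lambda_i^\star|\le\varepsilon$ (Weyl's inequality).

**Lemma 4.2.** *If (2) holds and $\varepsilon\le\lambda/4$, then for every $p\in[-1,1]$,*

$$
\big\|\widehat\Sigma_{[p]}-\Sigma^\star_{[p]}\big\|_F\le K\varepsilon,\qquad K=\tfrac32\,(3\lambda/4)^{p-1}.
$$

*Proof.* For both matrices, the first $m$ eigenvalues lie in $J_+=[3\lambda/4,\infty)$ and the others lie in $J_0=[0,\lambda/4]$. Set $h(t)=t^p$ on $J_+$ and $h=0$ on $J_0$.

This function is $K$-Lipschitz on $J_0\cup J_+$. Indeed, on $J_+$ we have $|h'(t)|\le t^{p-1}\le K$. For $s\in J_0$ and $t\in J_+$ we have $t-s\ge2t/3$, so the difference quotient is at most $\frac32t^{p-1}\le K$.

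Now use one eigenbasis on the left and the other on the right:

$$
\begin{aligned}
\widehat u_i^\top\big(\widehat\Sigma_{[p]}-\Sigma^\star_{[p]}\big)u_j^\star&=\big(h(\widehat\lambda_i)-h(\lambda_j^\star)\big)\,\widehat u_i^\top u_j^\star,\\
\widehat u_i^\top\big(\widehat\Sigma-\Sigma^\star\big)u_j^\star&=\big(\widehat\lambda_i-\lambda_j^\star\big)\,\widehat u_i^\top u_j^\star.
\end{aligned}
$$

In absolute value, the first line is at most $K$ times the second. Square and sum over all $i,j\le d$. Both bases are orthonormal, so the two sums are the squared Frobenius norms. $\square$

Taking $p=-1$ gives (3).

For $p=0$, the matrix $\widehat P=\widehat\Sigma_{[0]}$ is the projection onto the PCA subspace, and $\Sigma^\star_{[0]}=P$ because $\lambda>0$. Thus

$$
\sin\Theta=\|(I-P)\widehat P\|_2=\|(\widehat P-P)\widehat P\|_2\le2\varepsilon/\lambda,
$$

which finishes the proof of Theorem 3.1. $\square$

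### 4.4 Inclusions of ellipsoids

By (3), the quadratic forms defining $\widehat E$ and $E^\star$ differ by at most $\zeta$ at every point of $B(x,R)$. This gives both inclusions in (4) and proves Theorem 3.2. $\square$

## 5 Discussion and Conclusion

**Discussion.** The table compares the two proofs.

| Step | Niazi et al. (App. A.2) | This note |
|---|---|---|
| Curvature | Local chart and three covariance terms | One term, in (5) |
| Sampling | Quoted sub-Gaussian covariance theorem | Lemma 4.1, proved by convexity |
| Sample mean | Separate estimate | Absent from the pairwise formula |
| Subspace | Quoted Davis–Kahan theorem | Lemma 4.2 with $p=0$ |
| Inverse metric | Separate eigenvalue and projection estimates | Lemma 4.2 with $p=-1$ |

The shorter argument also supplies two steps that the original passes over. First, their App. A.2.4 applies a bound for independent samples to all $k$ neighbors, although the last one lies on the boundary of the ball. Replacing that point costs only $8\rho^2/k$. Second, their App. A.2.8 infers closeness of the inverses from closeness of the eigenvalues and of the leading subspace. These data alone do not suffice: $\operatorname{diag}(1,2,0)$ and $\operatorname{diag}(2,1,0)$ share both, yet have different pseudoinverses. Lemma 4.2 also accounts for rotation within the subspace.

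The same lemma gives one further result. When $m<d$, the set $\widehat E(r)$ is an unbounded cylinder, whereas the region that smoothing certifies is the flat ellipsoid $x+\widehat\Sigma_{[1/2]}B(0,r)$. Its ideal counterpart is $x+\Sigma^\star_{[1/2]}B(0,r)$. Pair the two images of each point of $B(0,r)$ and take $p=1/2$. Under the hypotheses of Theorem 3.2, the Hausdorff distance between these two regions is then at most $r\varepsilon\sqrt{3/\lambda}$.

**Limitations.** As in the original theorems, the data lie exactly on the manifold, the retained rank equals $m$, and the input $x$ is fixed. Although $\varepsilon$ does not involve $m$, the condition $\varepsilon\le\lambda/4$ does so indirectly, since $m\lambda\le\operatorname{tr}\Sigma^\star\le\rho^2$. The constants are not optimized.

**Summary.** In the Frobenius norm, convergence of the certified ellipsoid rests on three facts. Normal displacements are at most $\rho^2/(2\tau)$, one neighbor moves the covariance by at most $8\rho^2/k$, and truncated powers are Lipschitz across a spectral gap.

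## A Discussion of Distance Ties

**A density excludes ties at small radii.** Let $0<s<2\tau$, and let $y\in\mathcal M$ satisfy $|y-x|=s$. If $x-y$ were normal to $\mathcal M$ at $y$, then (1) with base point $y$ would give $s\le s^2/(2\tau)$, which is false. So $s$ is a regular value of the distance from $x$ on $\mathcal M$. Its level set is a hypersurface of $\mathcal M$ and has volume zero. For laws with a density, the original hypothesis $\rho\le c\tau$ with $c<2$ therefore implies the condition in Sec. 3.1.

**Ties cannot be allowed in general.** Take $\mathcal M=\mathbb R$, $x=0$ and $n=k^2$. Let $Q$ put mass $1/(2k)$ at $0$ and split the rest equally between $\pm1$, and break ties by index. As $k\to\infty$, the number of samples at $0$, divided by $k$, tends to $1/2$ in probability. Hence $\rho=1$ with probability tending to one, and in probability $\widehat\Sigma\to1/2$ while $\Sigma^\star\to1$. The reach is infinite, so we may take $\tau=k$, and then $\eta\to0$ for fixed $\delta$. Both the covariance bound and the metric bound fail for this law.
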